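\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Xbb}{\mathbb X}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Nbb}{\mathbb N}
\newcommand{\1}{\mathbf 1}

\title{Universal Online Learning at Every Time Scale:\\ A Logarithmic Threshold for Optimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning rule is \emph{optimistically universal} if it learns every measurable target under every input process for which this can be done. Such rules are known to exist when the loss is averaged over the entire past, a criterion that tolerates very long stretches of failure. We determine how much averaging is necessary. If the risk at time $n$ is averaged over the last $w_n$ rounds, an optimistically universal rule exists if and only if $w_n/\log n\to\infty$, and a single rule serves all such windows. The threshold is the same for every bounded separable value space, for noisy regression, and for inputs with conditional densities at most $2$. For the expected loss the threshold is $w_n\to\infty$, and for the realized loss there is none. We then treat arbitrary averaging weights. For the realized loss, an optimistically universal rule always exists and the natural analogue of Hanneke's condition characterizes learnability. For the risk, such a rule exists exactly when the weights satisfy a version of L\'evy's Borel--Cantelli lemma.
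\end{abstract}

\section{Introduction}

\paragraph{Problem setup.}
A learner receives inputs $\Xbb=(X_t)_{t\ge1}$, forming an arbitrary stochastic process on an instance space $\Xcal$, and their values $Y_t=f^*(X_t)$ in a space $(\Ycal,\ell)$ with bounded loss. Before round $t$, it uses the earlier examples to form a predictor $h_t:\Xcal\to\Ycal$. The \emph{realized loss} and the \emph{risk} of this predictor are
\[
L_t=\ell(h_t(X_t),f^*(X_t)),\qquad R_t=\Ebb[L_t\mid \Xbb_{<t}].
\]
Fix a nondecreasing sequence of integers $1\le w_n\le n$, the \emph{window lengths}, and write
\[
\|u\|=\limsup_{n\to\infty}\frac1{w_n}\sum_{n-w_n<t\le n}u_t
\]
for a nonnegative sequence $u$. We distinguish three modes of consistency. A rule is consistent \emph{in risk} if $\|R\|=0$ almost surely, \emph{in mean} if $\|\Ebb L\|=0$, and \emph{pathwise} if $\|L\|=0$ almost surely. In each mode, a process is \emph{learnable} if some rule is universally consistent under it, that is, consistent for all measurable $f^*$. A rule is \emph{optimistically universal} if it is universally consistent under every learnable process.

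The two extreme windows are familiar. For $w_n=n$ we obtain the strong and weak online consistency of \citet{H21}. For $w_n=1$ and i.i.d.\ inputs, consistency in risk and in mean are the strong and weak consistency of nonparametric statistics \citep{S77,DGL96}.

\paragraph{Prior work and motivations.}
For $w_n=n$, \citet{H21} asked whether an optimistically universal rule exists, and whether the learnable processes are those that visit a sublinear number of cells of each countable partition (Condition SMV). \citet{BC22} reduced both questions to binary classification, and \citet{B22} answered both affirmatively. The theory has since been extended to adversarial responses \citep{BJ23}, contextual bandits \citep{BHJ23} and general concept classes \citep{HW24}. For smoothed inputs, whose conditional laws are uniformly dominated by a suitably regular measure, \citet{DS24} proved that the nearest neighbor rule is already universally consistent.

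All these results concern the average over the entire past. They allow the learner to be wrong throughout rounds $n,\dots,n+n/\log n$ for infinitely many $n$, even under a process for which another rule has $R_t\to0$. They therefore say little about the predictor that is currently in use, which is the object of the classical theory. This raises a basic question: \emph{on which time scales can one learn whenever learning is possible?}

Some obstacles to guarantees without averaging are known for other problems. There is no universal almost sure forecaster for ergodic time series \citep[see][]{GMY98}, no universal regression estimate for jointly ergodic noisy data \citep{N99}, and no optimistically universal rule whose predictor is frozen after training \citep{H21}. These results do not locate a threshold, and they do not cover a learner that keeps observing a fixed noiseless target. The logarithmic scale itself appears in the law of large numbers of \citet{ER70} and in bounds on regret over intervals \citep{HS09,AKCV16}. Those results explain where the usual proofs stop working. We show that no other method can go further.

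\paragraph{Contributions.}
In the following statements, $\Xcal$ is an uncountable complete separable metric space and $(\Ycal,\ell)$ is a separable near-metric space with $0<\bar\ell<\infty$. Our main result answers the question for all windows and all three modes.

\begin{theorem}\label{thm:main}
An optimistically universal rule for the windows $(w_n)$ exists
\begin{enumerate}
\item[(i)] in risk, if and only if $w_n/\log n\to\infty$;
\item[(ii)] in mean, if and only if $w_n\to\infty$;
\item[(iii)] pathwise, for every $(w_n)$.
\end{enumerate}
One deterministic rule, depending on neither the windows nor the mode, is optimistically universal in all of these cases.
\end{theorem}

Whenever such a rule exists, we also identify the learnable processes: they are those with sparse first visits to the cells of every partition (Condition SFV, Section~\ref{sec:visits}). For $w_n=n$ this recovers the characterization of \citet{B22}.

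The negative half does not depend on singular processes. It holds for smoothed inputs with a known base measure, and can be stated without reference to optimism.

\begin{theorem}\label{thm:smooth}
Consider the processes on $[0,1]$ such that each $X_t$ has, given the past, a density at most $2$. A rule that is universally consistent under all of them exists in risk if and only if $w_n/\log n\to\infty$, and in mean if and only if $w_n\to\infty$. Even for independent inputs with densities at most $2$, no rule guarantees $\Ebb L_t\to0$ for all targets.
\end{theorem}

To explain the threshold, we replace windows by an arbitrary \emph{averaging scheme}, for which $\|u\|=\limsup_n\sum_ta_{n,t}u_t$. We say that a scheme has the \emph{L\'evy property} if, for every $\{0,1\}$-valued process $Z$ adapted to a filtration $(\mathcal F_t)$, with $p_t=\Pbb(Z_t=1\mid\mathcal F_{t-1})$,
\[
\|Z\|=0\ \text{ a.s.}\quad\Longleftrightarrow\quad\|p\|=0\ \text{ a.s.}
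\]
The name refers to L\'evy's form of the Borel--Cantelli lemma, by which the events $\{\sum_tZ_t<\infty\}$ and $\{\sum_tp_t<\infty\}$ agree almost surely.

\begin{theorem}\label{thm:schemes}
For every averaging scheme, there is a pathwise optimistically universal rule, and the pathwise learnable processes are those satisfying Condition SFV. An optimistically universal rule in risk exists if and only if the scheme has the L\'evy property.
\end{theorem}

Finally, noise does not move the threshold.

\begin{theorem}\label{thm:noise}
For least squares regression with conditionally independent responses in $[0,1]$, an optimistically universal rule in excess risk exists if and only if $w_n/\log n\to\infty$. One rule serves all such windows.
\end{theorem}

The upper bounds for windows adapt known tools, which we credit where they are used. The main new ingredients are the two lower bound constructions and the rule for general schemes.

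\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} gives the definitions and the preliminary lemmas. Section~\ref{sec:upper} proves the positive parts of Theorems~\ref{thm:main} and~\ref{thm:smooth}, and Section~\ref{sec:lower} their negative parts. Sections~\ref{sec:schemes} and~\ref{sec:noise} prove Theorems~\ref{thm:schemes} and~\ref{thm:noise}.

\paragraph{Notations.}
Logarithms are natural and $\Xbb_{<t}=(X_1,\dots,X_{t-1})$. A partition is always countable and measurable. A \emph{window} is a set of rounds $(n-w_n,n]$. Inside $\|\cdot\|$ and similar expressions, a term indexed by $t$ stands for the whole sequence.

\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Formal setup}

\paragraph{Instance and value space.}
The instance space $(\Xcal,\rho)$ carries its Borel $\sigma$-algebra, and $Q_t$ denotes the conditional law of $X_t$ given $\Xbb_{<t}$. Completeness of $\Xcal$ is needed only to define $Q_t$ and in the impossibility results. The loss is a measurable near-metric: it is symmetric, vanishes exactly on the diagonal, and satisfies $\ell(y,y'')\le c_\ell(\ell(y,y')+\ell(y',y''))$ for a constant $c_\ell$. Its supremum is $\bar\ell$.

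\paragraph{Learning rules.}
A rule specifies $h_t(x)$ as a measurable function of $x$ and the first $t-1$ examples. Thus $R_t=\int\ell(h_t,f^*)\,dQ_t$. Our rules are deterministic. The lower bounds remain valid, with the same proofs, if the rule may also read an independent random seed.

\paragraph{Averaging schemes.}
A scheme is a nonnegative array $(a_{n,t})$ whose rows are finitely supported and sum to one, and such that $a_{n,t}\to0$ as $n\to\infty$ for each $t$. We write $\langle a_n,u\rangle=\sum_ta_{n,t}u_t$ and $\|u\|=\limsup_n\langle a_n,u\rangle$. Windows are a special case, and the three modes are defined as before.

To handle two modes at once, we let $\Phi(u)$ denote either $\Ebb\|u\|$ (pathwise) or $\|\Ebb u\|$ (in mean), for a bounded nonnegative random sequence $u$. Both functionals are monotone, subadditive and positively homogeneous. If a uniformly bounded family $u^\sigma$ depends on a random parameter $\sigma$ independent of $\Xbb$, the reverse Fatou lemma gives
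\begin{equation}\label{eq:fatou}
\Phi(\Ebb_\sigma u^\sigma)\le\Ebb_\sigma\Phi(u^\sigma).
\end{equation}

\begin{lemma}\label{lem:azuma}
For windows with $w_n/\log n\to\infty$, every martingale difference sequence with $|\xi_t|\le1$ satisfies $\langle a_n,\xi\rangle\to0$ almost surely.
\end{lemma}

\begin{proof}
Azuma's inequality gives $\Pbb(|\langle a_n,\xi\rangle|>\epsilon)\le2e^{-\epsilon^2w_n/2}$, which is summable.
\end{proof}

\subsection{Reduction to binary classification}

The reduction of \citet{BC22} compares losses at each round and each test point. It is therefore insensitive to the way losses are averaged. We verify this in Appendix~\ref{app:reduction}.

\begin{proposition}\label{prop:reduction}
Binary rules can be transformed into $(\Ycal,\ell)$-valued rules, and conversely, so that universal consistency is preserved under every process, for every scheme and in every mode. The transformations depend only on $(\Ycal,\ell)$.
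\end{proposition}

It suffices to prove Theorems~\ref{thm:main}, \ref{thm:smooth} and~\ref{thm:schemes} for $\Ycal=\{0,1\}$ with the indicator loss. We work in this setting until Section~\ref{sec:noise}.

\subsection{First visits and approximation}\label{sec:visits}

For a partition $\Pcal$ and $m\ge1$, let $N_t^m(\Pcal)$ be the indicator that fewer than $m$ rounds $s<t$ have $X_s$ in the cell of $X_t$. Let $F_t^m$ be the indicator that fewer than $m$ rounds $s<t$ have $X_s=X_t$. Only $m=1$ is needed in the noiseless setting.

\medskip\noindent\textbf{Condition SFV.}
\emph{For every partition $\Pcal$, $\|N^1(\Pcal)\|=0$ almost surely.}
\medskip

\noindent Condition SFV \emph{in mean} asks instead that $\|\Ebb N^1(\Pcal)\|=0$. Since $\sum_{t\le n}N^1_t(\Pcal)$ counts the visited cells, for $w_n=n$ these are Condition SMV and its weak version. Necessity follows from the random labeling argument of \citet{H21}.

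\begin{lemma}\label{lem:necessary}
If $\Xbb$ is learnable pathwise, or in mean, then it satisfies the corresponding version of Condition SFV.
\end{lemma}

\begin{proof}
Label the cells of $\Pcal$ by independent fair bits $\sigma$. At a first visit, the label is independent of the prediction given $\Xbb$. Hence $\Ebb_\sigma L_t^\sigma\ge N_t^1(\Pcal)/2$, and \eqref{eq:fatou} gives $\Phi(N^1(\Pcal))\le2\Ebb_\sigma\Phi(L^\sigma)=0$.
\end{proof}

Fix a countable algebra $\Acal$ generating the Borel sets. Let $\Gcal$ be the countable set of $\Acal$-simple functions with rational values in $[0,1]$, and let $g_1,g_2,\dots$ list the indicators of members of $\Acal$. \citet{BHJ23} showed that SMV processes, once their repetitions are removed, satisfy the continuity condition under which \citet{H21} approximates every target from a countable class. The next lemma extends this fact to all schemes.

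\begin{lemma}\label{lem:dense}
Suppose that $\Phi(N^m(\Pcal))=0$ for every partition $\Pcal$. Then, for every measurable $\eta:\Xcal\to[0,1]$,
\[
\inf_{g\in\Gcal}\Phi\big(F_t^m\,|g(X_t)-\eta(X_t)|\big)=0.
\]
If $\eta$ is binary, the infimum may be restricted to the $g_i$.
\end{lemma}

\begin{proof}
Put $\kappa(B)=\Phi(F_t^m\1_B(X_t))$. We first show that $B_k\downarrow\emptyset$ implies $\kappa(B_k)\to0$. Suppose instead that $\kappa(B_k)>\epsilon>0$ for all $k$.

Let $\Phi_i(u)$ be $\Ebb\sup_{n\ge i}\langle a_n,u\rangle$ or $\sup_{n\ge i}\Ebb\langle a_n,u\rangle$, according to the mode. Then $\Phi_i\downarrow\Phi$, and each $\Phi_i$ commutes with increasing limits. Let $\rho_t>0$ be the distance from $X_t$ to the nearest earlier input different from $X_t$, with $\rho_t=\infty$ if there is none.

Start from $k_1=1$. Given $k_i$, the variables
\[
u_t^{i,k}=F_t^m\,\1\{X_t\in B_{k_i}\setminus B_k,\ \rho_t>1/k\}
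\]
increase with $k$ to $F_t^m\1_{B_{k_i}}(X_t)$. We can therefore choose $k_{i+1}>k_i$ with $\Phi_i(u^{i,k_{i+1}})>\epsilon$. Cut each $B_{k_i}\setminus B_{k_{i+1}}$ into countably many Borel sets of diameter at most $1/k_{i+1}$. Together with $\Xcal\setminus B_1$, these sets form a partition $\Pcal$. If $u_t^{i,k_{i+1}}=1$, every earlier input in the cell of $X_t$ equals $X_t$, so $N_t^m(\Pcal)=1$. Thus $\Phi_i(N^m(\Pcal))>\epsilon$ for all $i$, a contradiction.

Now consider the Borel sets $B$ with $\inf_{G\in\Acal}\kappa(B\triangle G)=0$. They include $\Acal$ and are closed under complements and finite unions. By the continuity just proved, they are closed under countable unions. Hence they are all the Borel sets, which settles the binary case. A general $\eta$ is within $1/K$ of $K^{-1}\sum_{l=1}^K\1\{\eta\ge l/K\}$, and we approximate each of these level sets.
\end{proof}

For binary functions $g,g'$, write $\Delta_t(g,g')=F_t^1\,\1\{g(X_t)\ne g'(X_t)\}$. By the last two lemmas, learnability implies Condition SFV, which in turn implies
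\begin{equation}\label{eq:dense}
\inf_i\Phi(\Delta(g_i,f^*))=0\qquad\text{for every measurable }f^*:\Xcal\to\{0,1\}.
\end{equation}
In the pathwise mode this gives $\inf_i\|\Delta(g_i,f^*)\|=0$ almost surely. A rule that is consistent whenever \eqref{eq:dense} holds is therefore optimistically universal, and its existence shows that Condition SFV is sufficient.

\section{One learning rule for all windows}\label{sec:upper}

We combine memorization with a version of the shifting weighted majority algorithm of \citet{LW94}. Weights are replenished only after mistakes, so that the bound below does not depend on the position of the interval.

The rule keeps weights $v_i$, initially $2^{-i}$. At an input that has occurred before, it repeats the observed label. At a new input $x$, it predicts the weighted majority of the $g_i(x)$. After each mistake, it sets
\[
v_i\leftarrow\begin{cases}2^{-i}+\frac32v_i&\text{if }g_i(X_t)=Y_t,\\[2pt]2^{-i}+\frac14v_i&\text{otherwise.}\end{cases}
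\]

\begin{lemma}\label{lem:interval}
For every input sequence, every target, every interval of rounds $I$ and every $i$,
\[
\sum_{t\in I}L_t\le5\sum_{t\in I}\Delta_t(g_i,f^*)+2i+6.
\]
\end{lemma}

\begin{proof}
Mistakes occur only at new inputs. At a mistake, the correct functions hold at most half of the total weight $W$, so the new total is at most $1+\frac78W$. Hence $W\le8$ at all times. Also $v_i\ge2^{-i}$ at all times. If the rule makes $M$ mistakes in $I$, and $g_i$ errs in $E$ of these rounds, then $2^{-i}(3/2)^M6^{-E}\le8$. This gives $M\le5E+2(i+3)$.
\end{proof}

\begin{proof}[Proof of the positive parts of Theorems~\ref{thm:main} and~\ref{thm:smooth}]
If $w_n\to\infty$, Lemma~\ref{lem:interval} gives $\Phi(L)\le5\Phi(\Delta(g_i,f^*))$ for all $i$. By \eqref{eq:dense}, the rule is optimistically universal pathwise and in mean.

If $(w_n)$ is bounded by $w$, a binary sequence with $\|u\|<1/w$ contains finitely many ones. Under a pathwise learnable process, almost surely some $\Delta(g_i,f^*)$ is such a sequence. Lemma~\ref{lem:interval} with $I=[1,n]$ then shows that the rule makes finitely many mistakes. This completes (iii).

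If $w_n/\log n\to\infty$, Lemma~\ref{lem:azuma} gives $\|L\|=\|R\|$ almost surely for every rule, process and target. Pathwise consistency and consistency in risk coincide, so the rule is also optimistically universal in risk.

Lastly, suppose that the conditional densities are at most $2$. The conditional mean of $\Delta_t(g_i,f^*)$ is then at most twice the Lebesgue measure of $\{g_i\ne f^*\}$, and this measure can be made arbitrarily small. So \eqref{eq:dense} holds in mean. By Lemma~\ref{lem:azuma}, it also holds pathwise when $w_n/\log n\to\infty$.
\end{proof}

\paragraph{Remark.}
Part (iii) is possible because few processes are pathwise learnable on short windows. If $w_n=o(\log n)$, an i.i.d.\ uniform sequence spends infinitely many entire windows in any given set of positive measure. Property \eqref{eq:dense} would then force every Borel set to agree almost everywhere with a member of $\Acal$, which is false. On the other hand, this process is learnable in risk for all windows. On short windows, it is thus the risk that extends classical strong consistency.

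\section{Impossibility below the threshold}\label{sec:lower}

Learnability and optimistic universality depend only on the $\sigma$-algebra of $\Xcal$. By the Borel isomorphism theorem we may take $\Xcal=[0,2)$. Let $A=[0,1)$ and $D=[1,2)$, with uniform laws $\lambda_A$ and $\lambda_D$. For a binary predictor $h_t$ and $b\in\{0,1\}$, set
\[
H_t^b=\lambda_A\{x:h_t(x)\ne b\},\qquad\text{so that}\quad H_t^0+H_t^1=1.
\]

\subsection{A family of learnable processes}

For a given scheme, call a process \emph{elementary} if
\[
Q_t=\alpha_t\lambda_A+\beta_t\lambda_D+\nu_t,
\]
where $\alpha_t,\beta_t\ge0$ and the measure $\nu_t$ on $A$ are measurable functions of $\Xbb_{<t}$, $\alpha_t\nu_t(A)=0$ for all $t$, and $\|\nu_t(A)\|=0$ almost surely.

\begin{lemma}\label{lem:elementary}
An elementary process is learnable in risk and in mean. This also holds for the noisy regression problem of Section~\ref{sec:noise}.
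\end{lemma}

\begin{proof}
We use the following classical fact \citep[Chapter~23]{GKKW02}. For $k$ i.i.d.\ examples with inputs uniform on an interval and responses in $[0,1]$, the histogram estimate with $\lceil\sqrt k\rceil$ equal bins converges almost surely in $L^2$ to the regression function.

The data can be generated from two i.i.d.\ lists of examples, with input laws $\lambda_A$ and $\lambda_D$. In each round we select one of the three components of $Q_t$, and if it is one of the first two, we take the next example of its list. Since $\alpha_t\nu_t(A)=0$, a learner that knows the process can tell which component was selected. It runs one histogram estimate on each list. If their current squared errors are $e_t^A$ and $e_t^D$, its squared risk is at most $\alpha_te_t^A+\beta_te_t^D+\nu_t(A)$.

If the first list is used infinitely often, then $e_t^A\to0$. Otherwise $\sum_t\alpha_t<\infty$ by L\'evy's lemma. In both cases $\alpha_te_t^A\to0$, and likewise $\beta_te_t^D\to0$. This proves consistency in risk, and consistency in mean follows by bounded convergence. For binary targets we threshold at $1/2$, which increases the risk by a factor of at most $4$.
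\end{proof}

\begin{proposition}\label{prop:lower}
Fix a binary rule. If $w_n/\log n\not\to\infty$, there are an elementary process with conditional densities at most $1$ on $[0,2)$ and a target for which the rule is not consistent in risk. If $w_n\equiv1$, there are such a process, with independent inputs, and a target for which the rule is not consistent in mean.
\end{proposition}

For bounded windows, consistency in mean is equivalent to $\Ebb L_t\to0$, just as for $w_n\equiv1$. Hence the proposition and Lemma~\ref{lem:elementary} give the negative parts of Theorem~\ref{thm:main}. Rescaling $[0,2)$ to $[0,1)$ gives those of Theorem~\ref{thm:smooth}.

The idea is as follows. The target equals a hidden bit $b$ on most of $A$. Nearly all examples in $A$ come from thin, finely scattered sets that carry both labels, so they look like pure noise. In a few secret windows, the process may also draw from the whole of $A$, but it stops doing so after the first such draw. These windows are too rare to reveal $b$. They are still numerous enough for one of them to pass without any draw from $A$, and throughout that window the learner bears the risk of guessing $b$.

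\subsection{The construction}

Choose $C$ such that $w_n\le C\log n$ for infinitely many $n$. Choose $\gamma\in(0,1/2]$ with $(1-\gamma)^C\ge e^{-1/8}$. Stage $k\ge1$ consists of the rounds $(T_{k-1},T_k]$, where $T_0=0$. Its parameters are selected in the following order.
\begin{itemize}
\item $\delta_k$ is the reciprocal of an integer, with $\delta_k\le\gamma2^{-k-6}/(1+T_{k-1})$.
\item $T_k$ satisfies $w_{T_k}\le C\log T_k$. It is so large that the stage contains $M_k=\lceil T_k^{3/4}\rceil$ disjoint windows, which we fix, and that $\exp(M_k^{-1/3}/\delta_k)-1\le4^{-k-6}$. This is possible because every window ending by time $T_k$ has length at most $C\log T_k$.
\item $m_k=2^{k+6}T_k^2$.
\end{itemize}

For each stage we make two kinds of independent random choices. First, we \emph{flag} each of the $M_k$ windows with probability $\varphi_k=M_k^{-2/3}$. Second, we cut $A$ into $m_k$ equal intervals, and each interval into $2/\delta_k$ equal pieces. In each interval we pick two distinct pieces uniformly at random and color them $0$ and $1$. The union $B_k$ of the colored pieces has measure $\delta_k$. Let $\Theta$ denote all these choices, over all stages.

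\paragraph{The process.}
Fix $\Theta$. A round is \emph{active} if it belongs to a flagged window and no earlier input of that window lies in $A$. In an active round, $Q_t=\gamma\lambda_A+(1-\gamma)\lambda_D$. In the other rounds of stage $k$, $Q_t$ has density $1$ on $B_k$ and $1-\delta_k$ on $D$. Since $\delta_k\to0$, this process is elementary. Its conditional densities are at most $1$, and its inputs are independent when $w_n\equiv1$.

\paragraph{The targets.}
For $b\in\{0,1\}$, let $f^b=0$ on $D$. For $x\in A$, let $f^b(x)$ be the color of $x$ in the last $B_k$ that contains it, and let $f^b(x)=b$ if there is no such last set. Then $\lambda_A\{f^b\ne b\}\le\sum_k\delta_k\le1/8$. For the target $f^b$ we therefore have
\begin{equation}\label{eq:active}
R_t\ge\gamma\,(H_t^b-1/8)\qquad\text{in every active round.}
\end{equation}

Write $\Pbb_b$ for probability when $\Theta$ is random and the target is $f^b$. We compare it with a reference law $\Pbb_*$ under which the examples are independent. Under $\Pbb_*$, an example of stage $k$ is, with probability $\delta_k$, uniform on $A$ with an independent fair label. Otherwise it is uniform on $D$ with label $0$.

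\begin{lemma}\label{lem:hidden}
For both values of $b$, the law of the infinite sequence of examples under $\Pbb_b$ is within total variation distance $1/8$ of $\Pbb_*$.
\end{lemma}

\begin{proof}
We modify the law in three steps.

First, label the inputs of stage $k$ as if the sets $B_j$ with $j>k$ were empty. This changes the data only if, for some $j$, an input preceding stage $j$ belongs to $B_j$. That event has probability at most $\sum_jT_{j-1}\delta_j\le1/64$. From now on we condition on all choices and data of the stages before $k$, and study the data of stage $k$.

Second, redraw the colored pieces of stage $k$ independently in every round. In both active and inactive rounds, an input in $A$ can be generated by selecting one of the $m_k$ intervals uniformly and then looking only at the pieces of that interval. The original and modified data can thus be coupled to agree unless an interval is selected twice. This has probability at most $T_k^2/m_k=2^{-k-6}$.

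After this change, an inactive round has exactly the reference law. The $M_k$ windows and the remaining rounds are independent. A window $I$ has law $(1-\varphi_k)P_I+\varphi_kP'_I$, where $P_I$ is its reference law and $P'_I$ is its law when flagged. In the likelihood ratio $dP'_I/dP_I$, each round before the first input in $A$ contributes a factor $(1-\gamma)/(1-\delta_k)\le1$. That input and its label contribute at most $\gamma/(\delta_k/2)\le1/\delta_k$, and later rounds contribute $1$. Consequently the $\chi^2$-divergence of the law of the window from $P_I$ is at most $\varphi_k^2/\delta_k$. For the whole stage, it is at most
\[
\exp(M_k\varphi_k^2/\delta_k)-1=\exp(M_k^{-1/3}/\delta_k)-1\le4^{-k-6}.
\]
The third step, which replaces the stage by its reference law, therefore costs at most $2^{-k-6}$ in total variation.

Coupling the stages one after another gives a total distance of at most $3/64$.
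\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Failure in risk.} For one of the fixed windows $I$, consider the examples preceding $I$ and continue them by filling $I$ with independent uniform points of $D$, labeled $0$. Let $G_I^b$ be the probability, over this continuation, that the average of $H_t^b$ over $I$ is at least $1/2$. It is a function of the examples preceding $I$, and $G_I^0+G_I^1\ge1$.

Let $E_k^b$ be the event that $\sum_IG_I^b\ge M_k/2$, where the sum is over the windows of stage $k$. One of $E_k^0,E_k^1$ always occurs. So there is a $b$ with $\Pbb_*(E_k^b)\ge1/2$ for infinitely many $k$. By Lemma~\ref{lem:hidden}, $\Pbb_b(E_k^b)\ge3/8$ for these $k$.

Call $I$ \emph{bad} if it is flagged, contains no input in $A$, and the average of $H_t^b$ over $I$ is at least $1/2$. Given the colored pieces, the earlier flags and the earlier examples, $I$ is bad with probability
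\[
c_I=\varphi_k(1-\gamma)^{|I|}G_I^b\ge\varphi_kT_k^{-1/8}G_I^b.
\]
On $E_k^b$ we have $\sum_Ic_I\ge M_k^{1/3}T_k^{-1/8}/2\ge T_k^{1/8}/2$. Since $(1-c)e^c\le1$, the product $\prod_I\1\{I\text{ is not bad}\}e^{c_I}$ has expectation at most $1$. Hence
\[
\Pbb_b(E_k^b\text{ occurs and stage }k\text{ has no bad window})\le\exp(-T_k^{1/8}/2).
\]
It follows that infinitely many windows are bad with probability at least $3/8$. By Fubini's theorem, this event has positive probability for some fixed $\Theta$. Every round of a bad window is active, so \eqref{eq:active} gives $\|R\|\ge3\gamma/8$ on this event.

\emph{Failure in mean.} Let $w_n\equiv1$, so that the fixed windows are single rounds. Let $S_k^b$ be the average of $H_t^b$ over the $M_k$ fixed rounds of stage $k$. Since $S_k^0+S_k^1=1$, Lemma~\ref{lem:hidden} yields a $b$ with $\Ebb_bS_k^b\ge3/8$ for infinitely many $k$.

Let $J_k$ be the number of flagged rounds of stage $k$. Let $\mu_k$ be the maximum of $\Ebb_b[H_t^b\mid\Theta]$ over these rounds, with $\mu_k=0$ if $J_k=0$. The flag of round $t$ is independent of $H_t^b$, and $J_k$ is binomial, so
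\[
\varphi_kM_k\,\Ebb_bS_k^b=\Ebb_b\sum_{t\text{ flagged}}H_t^b\le\Ebb[J_k\mu_k]\le\varphi_kM_k\,\Ebb\mu_k+\sqrt{\varphi_kM_k}.
\]
As $\varphi_kM_k\to\infty$, the reverse Fatou lemma gives $\Ebb\limsup_k\mu_k\ge3/8$. Fix $\Theta$ with $\limsup_k\mu_k\ge3/8$. For the resulting process, \eqref{eq:active} gives $\limsup_t\Ebb L_t\ge\gamma/4$.
\end{proof}

\section{General averaging schemes}\label{sec:schemes}

\subsection{An optimistically universal rule for the realized loss}

The rows of a general scheme may be scattered and may overlap arbitrarily, so a bound on intervals is no longer enough. We keep one candidate function for each level of accuracy. The rule moves from one level to the next only as long as the two candidates have rarely disagreed. Disagreement can be checked before the label is revealed, and this limits the damage done by candidates that have not yet settled.

\begin{proposition}\label{prop:gates}
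For every scheme there is a binary rule such that $\|L\|=0$ for every input sequence and target with $\inf_i\|\Delta(g_i,f^*)\|=0$.
\end{proposition}

\begin{proof}
\emph{Stages.} Choose $0=T_0<T_1<\cdots$ such that, for $k\ge1$, every row with mass more than $1/k$ on $[1,T_k]$ is supported in $[1,T_{k+1}]$. This is possible because there are finitely many such rows. Stage $k$ is $(T_{k-1},T_k]$. A row whose support ends in stage $k+2$ has all but $1/k$ of its mass on stages $k+1$ and $k+2$, and this $k$ tends to infinity with the index of the row.

\emph{Candidates.} Enumerate the pairs $(i,m)\in\Nbb^2$. At the start of stage $k$, say that $(i,m)$ is \emph{refuted at level $j$} if some row $n\ge m$ supported in $[1,T_{k-1}]$ has $\langle a_n,\Delta(g_i,f^*)\rangle>2^{-j}$. This can be decided from the data. Only finitely many rows are involved, so some pair is unrefuted. Let $g^{k,j}=g_i$, where $(i,m)$ is the first unrefuted pair.

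By hypothesis, at each level some pair is never refuted. Refutation is permanent, and every row is eventually examined. Hence, for each $j$, the functions $g^{k,j}$ are eventually equal to a fixed $g^j$ with $\|\Delta(g^j,f^*)\|\le2^{-j}$.

\emph{Prediction.} In round $t$ of stage $k$, once $X_t$ is known, say that gate $j$ is \emph{open} if
\[
\sup_n\sum_{T_{k-1}<s\le t}a_{n,s}\,\Delta_s(g^{k,j},g^{k,j+1})\le2^{1-j}.
\]
Let $J_t$ be the least $j\in\{1,\dots,k-1\}$ whose gate is closed, or $J_t=k$ if there is none. The rule repeats the known label if $X_t$ has occurred before. Otherwise it predicts $g^{k,J_t}(X_t)$.

\emph{Analysis.} Since $\|\Delta(g^j,g^{j+1})\|\le\frac32 2^{-j}$, only finitely many rows have $\langle a_n,\Delta(g^j,g^{j+1})\rangle>2^{1-j}$. These rows vanish on all late stages. Each gate is therefore open throughout all sufficiently late stages.

Fix $j_0$. In every round of a sufficiently late stage $k$ we have $J_t\ge j_0$, and thus
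\[
L_t\le\Delta_t(g^{j_0},f^*)+\sum_{j\ge j_0}\1\{\text{gate $j$ is open at }t\}\,\Delta_t(g^{k,j},g^{k,j+1}).
\]
Each gate is open on an initial segment of the stage. By the definition of the gates, the last sum contributes at most $\sum_{j\ge j_0}2^{1-j}=4\cdot2^{-j_0}$ to any row during one stage. Up to a vanishing mass, a row meets only two stages. So $\|L\|\le9\cdot2^{-j_0}$, and $j_0$ was arbitrary.
\end{proof}

Together with Section~\ref{sec:visits}, this proves the first sentence of Theorem~\ref{thm:schemes}. If the scheme has the L\'evy property, we apply it with $Z=L$ and $p=R$. Pathwise consistency and consistency in risk then coincide, so the same rule is optimistically universal in risk.

\subsection{Necessity of the L\'evy property}

The next proposition, with Lemma~\ref{lem:elementary}, completes the proof of Theorem~\ref{thm:schemes}. We keep the notation of Section~\ref{sec:lower}. The proof writes a single law of the data in two ways as a mixture of learnable noiseless problems, with opposite targets on $A$.

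\begin{proposition}
If a scheme lacks the L\'evy property, then every binary rule fails to be universally consistent in risk under some elementary process.
\end{proposition}

\begin{proof}
Take $Z$ and $p$ violating the property. Let $(u,v)$ be $(p,Z)$ or $(Z,p)$, ordered so that $\|u\|=0$ almost surely and $\Ebb\|v\|>0$.

Since $\Pbb(Z_t=1\mid p_{\le t},Z_{<t})=p_t$, the joint law of $(p,Z)$ can be generated recursively from independent uniform variables $W_t,U_t$. Here $p_t$ is a function of $(p_{<t},Z_{<t},W_t)$, and $Z_t=\1\{U_t\le p_t\}$. By Fubini's theorem we can fix the sequence $W$ while keeping both properties of $(u,v)$. We may thus assume that $p_t$ is a function of $Z_{<t}$.

Independently, draw fair bits $C_t$ and points $V_t\sim\lambda_A$ and $V'_t\sim\lambda_D$. Give the rule the examples
\[
(X_t,Y_t)=\begin{cases}(V_t,C_t)&\text{if }Z_t=1,\\(V'_t,0)&\text{if }Z_t=0.\end{cases}
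\]
Given $U$, the bit $C_t$ is fair and independent of $h_t$, so $\Ebb[H_t^{C_t}\mid U]=1/2$. The reverse Fatou lemma gives $\Ebb\|v_tH_t^{C_t}\|\ge\Ebb\|v\|/2>0$. Hence, for some $b\in\{0,1\}$,
\begin{equation}\label{eq:fail}
\|v_t\,\1\{C_t=b\}H_t^b\|>0\quad\text{with positive probability.}
\end{equation}

Let $\Theta$ consist of all the bits $C_t$, the points $V_t$ with $C_t\ne b$, and some of the variables $U_t$: those with $C_t=b$ if $v=Z$, and those with $C_t\ne b$ if $u=Z$. Fix a value of $\Theta$ conditionally on which \eqref{eq:fail} holds and $\|u\|=0$ almost surely.

The past inputs determine $Z_{<t}$, and therefore $p_t$. In a round where $U_t$ has been fixed, they also determine $Z_t$. In both cases, the conditioned process satisfies
\[
Q_t=\begin{cases}v_t\lambda_A+(1-v_t)\lambda_D&\text{if }C_t=b,\\u_t\delta_{V_t}+(1-u_t)\lambda_D&\text{if }C_t\ne b,\end{cases}
\]
where $\delta_x$ is the point mass at $x$. It is thus elementary. Let $f^*$ equal $1-b$ on the countable set of fixed points $V_t$, $b$ on the rest of $A$, and $0$ on $D$. Almost surely, $Y_t=f^*(X_t)$ for all $t$, and $R_t\ge v_t\1\{C_t=b\}H_t^b$. By \eqref{eq:fail}, the rule is not consistent in risk.
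\end{proof}

\section{Noisy responses}\label{sec:noise}

We return to windows. Given $\Xbb$, the responses $Y_t\in[0,1]$ are now independent, with laws $K(\cdot\mid X_t)$ for an unknown Markov kernel $K$. Let $\eta(x)$ be the mean of $K(\cdot\mid x)$. Predictors take values in $[0,1]$, and we put
\[
L_t=(h_t(X_t)-\eta(X_t))^2,\qquad R_t=\int(h_t-\eta)^2\,dQ_t.
\]
Thus $R_t$ is the excess risk over the Bayes predictor. Universal consistency means that $\|R\|=0$ almost surely for every $K$. For binary responses, thresholding $h_t$ at $1/2$ gives an excess classification risk of at most $2\sqrt{R_t}$.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Suppose first that $w_n/\log n\not\to\infty$. By Lemma~\ref{lem:elementary}, an optimistically universal rule would be universally consistent under every elementary process. Thresholding it would contradict Proposition~\ref{prop:lower}.

Now let $w_n/\log n\to\infty$. The law of $X_t$ given all earlier examples is still $Q_t$, so $\|L\|=\|R\|$ almost surely by Lemma~\ref{lem:azuma}. We show that a process is learnable exactly when
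\begin{equation}\label{eq:noisy}
\|N^m(\Pcal)\|=0\ \text{ a.s., for every partition }\Pcal\text{ and every }m\ge1,
\end{equation}
and that one rule then succeeds.

\emph{Necessity.} Let $\eta$ equal $1/3$ or $2/3$ on each cell of $\Pcal$, according to independent fair coins, and use Bernoulli responses. When $N_t^m(\Pcal)=1$, both values of $\eta(X_t)$ have posterior probability at least $2^{-m}$. One of them is at distance at least $1/6$ from the prediction. Hence $\Ebb[L_t\mid\Xbb]\ge2^{-m}N_t^m(\Pcal)/36$. As in Lemma~\ref{lem:necessary}, the reverse Fatou lemma gives \eqref{eq:noisy}.

\emph{Experts.} For $g\in\Gcal$ and $m\ge1$, let $e_t^{g,m}(x)=g(x)$ if $x$ has occurred fewer than $m$ times before round $t$. Otherwise, let it be the mean of the responses observed at $x$. We claim that for every $\epsilon>0$ there is an $m$ such that, almost surely, for all $g$,
\begin{equation}\label{eq:expert}
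\big\|(e_t^{g,m}(X_t)-\eta(X_t))^2\big\|\le\big\|F_t^m|g(X_t)-\eta(X_t)|\big\|+\epsilon^2+\epsilon.
\end{equation}
Condition on $\Xbb$. For each point $x$ of the sequence, let $\tau_x$ be the largest $k$ for which the mean of the first $k$ responses at $x$ differs from $\eta(x)$ by more than $\epsilon$, or $0$ if there is none. These variables are independent and almost surely finite. Hoeffding's inequality gives $\Pbb(\tau_x=k)\le2e^{-2\epsilon^2k}$. For $m$ large enough, depending only on $\epsilon$,
\[
\Ebb\exp\big(\epsilon^2\tau_x\1\{\tau_x\ge m\}\big)\le1+2\sum_{k\ge m}e^{-\epsilon^2k}\le e^{\epsilon^3/2}.
\]
At the point $x$, the expert uses a mean with error above $\epsilon$ in at most $\tau_x\1\{\tau_x\ge m\}$ rounds. The $n$th window contains at most $w_n$ distinct points. By Markov's inequality, it contains more than $\epsilon w_n$ such rounds with probability at most $e^{-\epsilon^3w_n/2}$. This is summable, which proves \eqref{eq:expert}.

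\emph{Aggregation.} Enumerate the experts as $e^1,e^2,\dots$. We use the fixed share algorithm of \citet{HW98}, with decreasing rates as in \citet{AKCV16}. Put $v_{1,j}=2^{-j}$ and $h_t=\sum_jv_{t,j}e_t^j$. With $l_t^j=(e_t^j(X_t)-Y_t)^2$, update
\[
v_{t+1,j}=\frac{t}{t+1}\,\frac{v_{t,j}\exp(-l_t^j/2)}{W_t}+\frac{2^{-j}}{t+1},\qquad W_t=\sum_jv_{t,j}\exp(-l_t^j/2).
\]
The function $z\mapsto\exp(-(z-y)^2/2)$ is concave on $[0,1]$, so $W_t\le\exp(-(h_t(X_t)-Y_t)^2/2)$. Iterating the update from $v_{s,j}\ge2^{-j}/s$ and using $v_{n+1,j}\le1$ gives
\[
\sum_{t=s}^n\big[(h_t(X_t)-Y_t)^2-l_t^j\big]\le2\log\big(2^j(n+1)\big).
\]
The summand differs from $L_t-(e_t^j(X_t)-\eta(X_t))^2$ by the bounded martingale difference $2(h_t(X_t)-e_t^j(X_t))(Y_t-\eta(X_t))$. Take $s=n-w_n+1$ and divide by $w_n$. Lemma~\ref{lem:azuma} shows that, almost surely, $\|L\|\le\|(e_t^j(X_t)-\eta(X_t))^2\|$ for all $j$.

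Under \eqref{eq:noisy}, Lemma~\ref{lem:dense} and \eqref{eq:expert} now give $\Ebb\|L\|\le\epsilon^2+\epsilon$ for every $\epsilon>0$. The rule does not depend on $(w_n)$, which ends the proof.
\end{proof}

\section{Conclusion}

Optimistic universality does not require averaging over the whole past, but it does require some averaging. One rule keeps its risk small on every superlogarithmic time scale on which the process is learnable. On logarithmic and shorter scales no rule does, even for inputs with bounded densities. For general weights, optimism in risk is possible exactly when vanishing risk and vanishing realized loss are the same requirement.

We leave three questions open. Which general schemes admit an optimistically universal rule in mean? Does the logarithmic threshold persist under bandit feedback? And which processes are learnable in mean when $w_n\equiv1$? Appendix~\ref{app:mean} shows that the natural answer to the last question, Condition SFV in mean, is false.

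\appendix

\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}

The three constructions below are those of \citet{BC22}. We record the pointwise inequalities that they satisfy.

\paragraph{From $\Ycal$ to two labels.}
Encode the labels by distinct $y^0,y^1\in\Ycal$, and decode a prediction to the closer one. By the relaxed triangle inequality, the indicator of an error is at most $2c_\ell/\ell(y^0,y^1)$ times the original loss.

\paragraph{From two labels to $\Nbb$.}
Let $\sigma\subset\Nbb$ contain each integer independently with probability $1/2$. Let $h_t^\sigma$ be the binary predictor trained on the labels $\1\{Y_s\in\sigma\}$. For a test point $x$, put $e(i)=\Pbb_\sigma(h_t^\sigma(x)\ne\1\{i\in\sigma\})$. For $i\ne i'$ we have $e(i)+e(i')\ge1/2$, so at most one $i$ has $e(i)<1/4$. Predict this $i$ if it exists, and $1$ otherwise. Then
\[
\1\{h_t(x)\ne f^*(x)\}\le4\,\Pbb_\sigma\big(h_t^\sigma(x)\ne\1\{f^*(x)\in\sigma\}\big).
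\]

\paragraph{From $\Nbb$ to $\Ycal$.}
Let $(y^i)_{i\ge1}$ be dense in $\Ycal$, and let $q_l(y)$ be the least $i$ with $\ell(y^i,y)<2^{-l}$. Let $h_t^l$ be the $\Nbb$-valued predictor trained on the labels $q_l(Y_s)$. Output $y^{h_t^p(x)}$ for the largest $p\le t$ such that the sets $q_l^{-1}(h_t^l(x))$, $l\le p$, have a common point. Output $y^1$ if there is no such $p$. If the first $k\le t$ predictors are correct at $x$, then $p\ge k$, and the relaxed triangle inequality, applied twice, bounds the loss by $c\,2^{-k}$ with $c=c_\ell+2c_\ell^2$. Thus, for $k\le t$,
\[
\ell(h_t(x),f^*(x))\le c\,2^{-k}+\bar\ell\sum_{l\le k}\1\{h_t^l(x)\ne q_l(f^*(x))\}.
\]

Each inequality holds for every $x$, so it can be evaluated at $X_t$ or integrated against $Q_t$. We then apply $\Phi$, using \eqref{eq:fatou} for the second construction and letting $k\to\infty$ for the third. Universal consistency is preserved in all three modes. \qed

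\section{First visits do not characterize learnability in mean for $w_n\equiv1$}\label{app:mean}

Any process whose inputs have a common law $\mu$ satisfies $\Ebb N_t^1(\Pcal)\to0$. Indeed, finitely many cells carry all but $\epsilon$ of the mass of $\mu$, and for each of them the probability of a first visit at time $t$ tends to $0$.

\begin{proposition}
There is a process with identically distributed inputs under which no binary rule has $\Ebb L_t\to0$ for all measurable targets.
\end{proposition}

\begin{proof}
Take $\Xcal=[0,1)^{\{0,1,2,\dots\}}$ with the product uniform law $\mu$. With independent uniform variables $U_t$ and $V_{t,i}$, define
\[
X_t=(U_t,\ V_{t,1},\dots,V_{t,t},\ U_{t+1},U_{t+2},\dots).
\]
Each $X_t$ has law $\mu$. For $s<t$, coordinate $t$ of $X_s$ equals coordinate $0$ of $X_t$.

Suppose that the error probability $e_t(f)$ of some rule tends to $0$ for every target $f$. The binary targets, modulo null sets, form a complete metric space for the distance $\mu(f\ne f')$. Each $e_t$ is $t$-Lipschitz on this space. By the Baire category theorem, there are $f_0$, $\delta>0$ and $t_0$ such that $e_t(f)\le1/4$ whenever $t\ge t_0$ and $\mu(f\ne f_0)<\delta$.

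Fix an integer $K\ge4$ with $1/K<\delta$, and let
\[
A_c=\{z:\lfloor Kz_0\rfloor=c\},\qquad B_t=\{z:\lfloor Kz_0\rfloor=\lfloor Kz_t\rfloor\}.
\]
Then $\mu(B_t)=1/K$. On the event $X_t\in A_c\setminus B_t$, the sets $A_c$ and $B_t$ contain the same earlier inputs, but only the first contains $X_t$. The rule must therefore err on one of the targets $f_0\oplus\1_{A_c}$ and $f_0\oplus\1_{B_t}$, where $\oplus$ is addition modulo $2$. Summing over $c$ gives
\[
\frac34\le1-\frac1K\le e_t(f_0\oplus\1_{B_t})+\sum_{c=0}^{K-1}e_t(f_0\oplus\1_{A_c}).
\]
For $t\ge t_0$ the first term on the right is at most $1/4$, and the finite sum tends to $0$. This is a contradiction.
\end{proof}

\end{document}
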